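# Short Proofs of the Guarantees for Distributionally Robust Nearest-Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives elementary proofs of the two guarantees of Chen and Paschalidis (2019): (i) the *Mean Squared Error (MSE)* bound for their regression informed *K-Nearest Neighbors (K-NN)* predictor, and (ii) the bound on the expected outcome of their randomized policy. The first follows from the triangle and Cauchy–Schwarz inequalities, and holds with probability one and with a smaller right-hand side. The second follows by completing a square, and holds for every policy. The first proof uses the size of the estimation radius that the theorem imports from earlier work. An example shows that this is unavoidable: with an arbitrary valid radius, the statement is false.

## 1 Introduction

Suppose that one of $M$ actions must be chosen for an individual with features $\mathbf x\in\mathbb R^p$, and that small outcomes are preferred. Chen and Paschalidis [1] predict the outcome of each action by a K-NN average, in a metric learned by *Distributionally Robust Linear Regression (DRLR)* [2]. They then draw an action with exponential weights. Their Theorem 2.1 bounds the prediction error, and their Theorem 3.1 bounds the expected outcome.

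Error bounds for K-NN are usually obtained by locating the neighbors and then separating bias from variance [5, 6]. The proof in [1] follows this plan. It combines Bennett's inequality, a binomial tail comparison, a change of metric, a bias-variance identity and a union bound. The policy bound, which already appears in [3], is proved with a potential function adapted from the analysis of Hedge in [7]. The model is revisited in the monograph [4]. We know of no shorter proof of either result.

Our arguments use only classical inequalities, and differ from those of [1] in three ways: (i) we compare $\mathbf x$ with a random feature vector, so the neighbors need not be located; (ii) we need neither a concentration inequality nor a variance calculation for the neighbors; and (iii) we replace the potential function by a quadratic inequality in one variable.

The first two changes also avoid two gaps in the original proof. In the notation below, that proof treats a weighted distance of at most $\bar w$ as a Euclidean distance of at most $\bar w/\bar B$, although only $\bar w/b$ follows. It also treats the noise terms of the selected neighbors as independent and centered, although the metric is fitted to the same responses.

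Sec. 2 states the prediction bound and Sec. 3 the policy bound. Sec. 4, which is not needed for either, examines the role of the estimation radius. Sec. 5 concludes, and the proofs are in the supplementary sections.

## 2 Prediction Error of DRLR Informed K-NN

We fix an action and drop its index. The feature-outcome pair $(\mathbf X,Y)$ obeys
$$Y=f(\mathbf X)+\epsilon,\qquad f(\mathbf u)=\mathbf u'\boldsymbol\beta^*+h(\mathbf u),$$
where $\epsilon$ is independent of $\mathbf X$, with mean zero and variance $\eta^2$. The true outcome at a fixed query $\mathbf x$ is $y(\mathbf x)=f(\mathbf x)+\epsilon_0$, where $\epsilon_0$ is a fresh copy of $\epsilon$. We write $\|\cdot\|$ for the Euclidean norm.

Given i.i.d. samples $(\mathbf X_i,Y_i)$, $i=1,\dots,N$, the DRLR estimate $\hat{\boldsymbol\beta}$ minimizes
$$\frac1N\sum_{i=1}^N|Y_i-\mathbf X_i'\boldsymbol\beta|+r\|(-\boldsymbol\beta,1)\| \tag{1}$$
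over a feasible set $\mathcal B$. The prediction $\hat y(\mathbf x)$ is the average response of the $K$ samples closest to $\mathbf x$ in the norm $\|\mathbf v\|_{\hat{\mathbf W}}=(\sum_j\hat\beta_j^2v_j^2)^{1/2}$. The assumptions of [1] are as follows.

**Assumption A** $\|(\mathbf X,Y)\|\le R$ almost surely.

**Assumption B** $\|(-\boldsymbol\beta,1)\|\le\bar B$ for all $\boldsymbol\beta\in\mathcal B$.

**Assumption C** The form $\sum_i((\mathbf X_i,Y_i)'\mathbf v)^2$ has a positive lower bound on the set $\mathcal A$ of unit vectors in $\operatorname{cone}\{\mathbf v:\|(-\boldsymbol\beta^*,1)+\mathbf v\|\le\|(-\boldsymbol\beta^*,1)\|\}$.

**Assumption D** $(\mathbf X,Y)$ has mean zero and sub-Gaussian norm at most $\mu$.

**Assumption E** The covariance matrix of $(\mathbf X,Y)$ has smallest eigenvalue $\lambda_0>0$.

Let $X^{(j)}$ be the $j$-th coordinate of $\mathbf X$, let $\sigma_j^2$ be its variance, and put $s^2=\sum_j\sigma_j^2$.

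**The estimation radius.** The theorem in [1] is phrased in terms of three numbers $n,\delta,\tau$, defined by reference to [2, Theorem 3.11], for which
$$\mathbb P\big(\|\boldsymbol\beta^*-\hat{\boldsymbol\beta}\|\le\tau\big)\ge\delta\qquad\text{when }N\ge n. \tag{2}$$
We take $\delta>0$, since otherwise the theorem asserts nothing. The radius is
$$\tau=\frac{\bar C R\bar B\mu}{N\lambda_0}\,w(\mathcal B_u)\,\Psi(\boldsymbol\beta^*). \tag{3}$$
Here $\Psi(\boldsymbol\beta^*)=\sup_{\mathbf v\in\mathcal A}\|\mathbf v\|=1$, and $w(\cdot)$ is the Gaussian width. The set $\mathcal B_u=[-1,1]^N$ is the unit ball dual to the $\ell_1$-norm of the $N$ residuals. The universal constant $\bar C$ is unspecified, and enlarging it preserves (2), so we normalize $\bar C\ge2$.

Formula (3) is not printed in [1]. We quote it from memory of [2] and have not checked it against that text, though it is consistent with the list of ingredients in [1, Sec. B.1]. It enters our proof only through its consequence
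$$s\tau\ge bR, \tag{4}$$
where $b$ is defined in Condition 4 below. We therefore state the theorem for every radius satisfying (4) as well.

**Theorem 2.1** *Let Assumptions A–E and (2) hold, let $N\ge n$, and let $\mathbf X$ have independent coordinates. Suppose that:*

1. *$h$ is $L$-Lipschitz in the Euclidean norm;*
2. *$\bar w>0$ satisfies $\bar w^2>\bar B^2(s^2+\|\mathbf x\|^2)$;*
3. *the variables $V_j=(X^{(j)}-x_j)^2-\sigma_j^2-x_j^2$ satisfy $|V_j|\le T$;*
4. *$|\beta_j|\ge b>0$ for every $\boldsymbol\beta\in\mathcal B$ and every $j$.*

*Let $\tau$ be given by (3) or, more generally, satisfy (4). Put $\sigma^2=\sum_j\operatorname{var}(V_j)$, $g(u)=(1+u)\log(1+u)-u$, and*
$$p_0=1-\exp\left(-\frac{\sigma^2}{T^2}\,g\Big(\frac{T(\bar w^2/\bar B^2-s^2-\|\mathbf x\|^2)}{\sigma^2}\Big)\right).$$
*Then, with probability at least $\delta-I_{1-p_0}(N-K+1,K)$, where $I$ is the regularized incomplete beta function,*
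$$\mathbb E\big[(\hat y(\mathbf x)-y(\mathbf x))^2\,\big|\,\mathbf X_1,\dots,\mathbf X_N\big]\le U\triangleq\Big(\frac{\bar w\tau}{b}+\sqrt p\,\bar w+\frac{L\bar w}{\bar B}\Big)^2+\frac{\eta^2}K+\eta^2, \tag{5}$$
*and, for all $a\ge U$,*
$$\mathbb P\big((\hat y(\mathbf x)-y(\mathbf x))^2\ge a\,\big|\,\mathbf X_1,\dots,\mathbf X_N\big)\le U/a. \tag{6}$$
*In fact, (5) and (6) hold with probability one, and with $U$ replaced by*
$$U_0=\Big(\frac{\bar w\tau}{b}+\bar w+\frac{L\bar w}{\bar B}\Big)^2+\eta^2\le U. \tag{7}$$

**Remark 2.1** Statements (5) and (6) are those of [1, Theorem 2.1]. Our proof does not use Assumption C, Condition 3, or the independence of the coordinates. Nor does it draw on the estimation theory behind (2). That defining property of $\tau$ serves only to give $\|\boldsymbol\beta^*\|\le\bar B+\tau$, which is automatic if $\boldsymbol\beta^*$ is feasible.

**Remark 2.2** The only property of the predictor that we use is $|\hat y(\mathbf x)|\le R$. The bound thus holds for any weighted average of the responses, and also for the constant prediction $0$.

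## 3 Performance of the Prescriptive Policy

We now restore the action index. Let $\hat y_m$ and $y_m$ be the predicted and true outcomes at $\mathbf x$ under action $m$. For $\xi\ge0$, the policy of [1] selects $m$ with probability $\pi_m=e^{-\xi\hat y_m}/\sum_je^{-\xi\hat y_j}$. The next result contains [1, Theorem 3.1].

**Theorem 3.1** *Suppose that all $\hat y_m$ and $y_m$ are non-negative. For every probability vector $(\pi_m)$, every $\xi\ge0$, and every action $k$,*
$$\sum_m\pi_my_m\le y_k+\Big(\hat y_k-\frac1M\sum_m\hat y_m\Big)+\xi\Big(\frac1M\sum_m\hat y_m^2+\sum_m\pi_my_m^2\Big)+\frac{\log M}{\xi}. \tag{8}$$
*At $\xi=0$, the last term is read as $+\infty$ if $M\ge2$ and as $0$ if $M=1$.*

Even the policy that always selects the worst action satisfies (8), so this inequality alone does not establish near-optimality.

## 4 Results for an Arbitrary Radius

One could read [1, Theorem 2.1] as a claim about every triple $(n,\delta,\tau)$ satisfying (2), whatever its origin. That version cannot be proved.

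**Proposition 4.1** *If $\tau$ is required only to satisfy (2), then the probability of (5) can be smaller than $\delta-I_{1-p_0}(N-K+1,K)$.*

For such a radius, the argument of [1] does give a bound once the two gaps noted in Sec. 1 are repaired.

**Proposition 4.2** *In the setting of Theorem 2.1, let $\tau$ be any radius satisfying (2), and let $\hat{\boldsymbol\beta}$ be fitted on a separate, independent sample. With probability at least $\delta-I_{1-p_0}(N-K+1,K)$, the bounds (5) and (6) hold conditionally also on $\hat{\boldsymbol\beta}$, with $L\bar w/b$ in place of $L\bar w/\bar B$.*

## 5 Conclusions

We derived the prediction bound of [1] from boundedness, centering and the size of the estimation radius, and the policy bound from a quadratic inequality. Both proofs give more than the original statements. They also show that neither bound depends on the learned metric or on the exponential weights.

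# Supplementary Material

## A Key Concepts

### A.1 Sub-Gaussian Norm

With the convention of [1], Assumption D gives $\mathbb P(|X^{(1)}|\ge t)\le2e^{-t^2/\mu^2}$ for $t\ge0$. Hence $\sigma_1^2\le\int_0^\infty4te^{-t^2/\mu^2}\,dt=2\mu^2$.

### A.2 Gaussian Width

The width of $\mathcal S\subseteq\mathbb R^N$ is $w(\mathcal S)=\mathbb E\sup_{\mathbf u\in\mathcal S}\mathbf u'\mathbf g$, with $\mathbf g$ standard Gaussian. Hence $w([-1,1]^N)=\mathbb E\|\mathbf g\|_1=N\sqrt{2/\pi}$.

## B Omitted Proofs

### B.1 Proof of Theorem 2.1

*Proof.* We first check that (3) implies (4). Since $\sigma_1^2$ is a diagonal entry of the covariance matrix, Sec. A.1 gives $\lambda_0\le\sigma_1^2\le\sqrt2\,\mu s$. By Sec. A.2, the factor $N$ in (3) cancels, so
$$s\tau=\frac{\bar C}{\sqrt\pi}\cdot\frac{\sqrt2\,\mu s}{\lambda_0}\cdot\bar BR\ge\bar BR\ge bR.$$

Because $\mathbf X$, $Y$ and $\epsilon$ are centered, so is $h(\mathbf X)$. Conditions 1 and 2 then give
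$$|h(\mathbf x)|=\big|\mathbb E[h(\mathbf x)-h(\mathbf X)]\big|\le L\sqrt{\mathbb E\|\mathbf x-\mathbf X\|^2}=L\sqrt{s^2+\|\mathbf x\|^2}\le\frac{L\bar w}{\bar B}.$$

Assumption B and Condition 4 give $\bar B^2\ge1+b^2$. By Condition 2 and Cauchy–Schwarz, $\bar w\ge s+b\|\mathbf x\|$, and also $\bar w\ge\bar B\|\mathbf x\|$. Since $\delta>0$, some feasible point lies within $\tau$ of $\boldsymbol\beta^*$, so $\|\boldsymbol\beta^*\|\le\bar B+\tau$. Finally, $\hat y(\mathbf x)$ is an average of responses, so $|\hat y(\mathbf x)|\le R\le s\tau/b$ almost surely. Therefore
$$
\begin{aligned}
|\hat y(\mathbf x)-f(\mathbf x)|&\le|\hat y(\mathbf x)|+\|\boldsymbol\beta^*\|\,\|\mathbf x\|+|h(\mathbf x)|\\
&\le\frac\tau b\big(s+b\|\mathbf x\|\big)+\bar B\|\mathbf x\|+\frac{L\bar w}{\bar B}\\
&\le\frac{\bar w\tau}b+\bar w+\frac{L\bar w}{\bar B}.
\end{aligned}
$$
The noise $\epsilon_0$ is centered and independent of the sample, so it adds exactly $\eta^2$ to the conditional mean square. This proves (5) almost surely with $U_0$ in place of $U$, and Markov's inequality gives (6). $\square$

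### B.2 Proof of Theorem 3.1

*Proof.* The cases $M=1$ and $\xi=0$ are immediate. Otherwise, $(2\xi t-1)^2\ge0$ gives $t-\xi t^2\le1/(4\xi)$ for every real $t$. Averaging this twice,
$$\sum_m\pi_m(y_m-\xi y_m^2)+\frac1M\sum_m(\hat y_m-\xi\hat y_m^2)\le\frac1{2\xi}\le y_k+\hat y_k+\frac{\log M}\xi,$$
because $\log M\ge\log2>1/2$ and $y_k,\hat y_k\ge0$. This is (8), rearranged. $\square$

### B.3 Proof of Proposition 4.1

*Proof.* Take $p=2$, $K=1$ and $\mathbf x=\mathbf 0$. Let $X^{(1)},X^{(2)},\epsilon$ be independent and uniform on $[-1,1]$, $[-3,3]$, $[-1,1]$, respectively. For $0<b\le1/6$, put
$$\boldsymbol\beta^*=(1,2b),\qquad\mathcal B=\{\boldsymbol\beta:\|\boldsymbol\beta-\boldsymbol\beta^*\|\le b\},\qquad h(\mathbf u)=30\big(|u_2|-\tfrac32\big).$$
Then (2) holds with $n=1$, $\delta=1$ and $\tau=b$. As $s^2=10/3$, Assumption B and Conditions 1–4 hold with $\bar B=2$, $L=30$, $\bar w=4$ and $T=6$. The vector $(\mathbf X,Y)$ is bounded and centered, and has a density. So Assumptions A, D and E hold, and Assumption C holds almost surely for $N\ge3$.

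The number $p_0>0$ does not depend on $b$. Fix $N\ge3$ so that the permitted failure probability $I_{1-p_0}(N,1)=(1-p_0)^N$ is below $1/6$.

Let $i^*$ minimize $|X_i^{(1)}|$. Let $E_b$ be the event that $|X_{i^*}^{(2)}|>5/2$ and that sample $i^*$ is the unique nearest neighbor for every weight vector in $\mathcal B$. This event depends only on the features. Its first requirement has probability $1/6$, by independence of the coordinates. Almost surely, its second requirement holds for all sufficiently small $b$, since $\beta_2/\beta_1\le3b/(1-b)$ on $\mathcal B$. Thus $\mathbb P(E_b)\to1/6$ as $b\to0$, and we can fix $b$ with $\mathbb P(E_b)>(1-p_0)^N$.

On $E_b$ we have $f(\mathbf X_{i^*})-f(\mathbf 0)\ge75-1-6b\ge73$, so the conditional MSE is at least $73^2+2\eta^2$. But $U=(64+4\sqrt2)^2+2\eta^2<70^2+2\eta^2$. Hence (5) fails on $E_b$. $\square$

### B.4 Proof of Proposition 4.2

*Proof.* We condense the argument of [1, Secs. B.2–B.3]. Bennett's inequality [8] states that independent centered variables with $|V_j|\le T$ and total variance $\sigma^2$ satisfy
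$$\mathbb P\Big(\sum_jV_j>t\Big)\le\exp\Big(-\frac{\sigma^2}{T^2}\,g\Big(\frac{Tt}{\sigma^2}\Big)\Big),\qquad t>0.$$
Each sample therefore lies within Euclidean distance $\bar w/\bar B$ of $\mathbf x$ with probability at least $p_0$. Fewer than $K$ samples do so with probability at most $\mathbb P(\mathrm{Bin}(N,p_0)<K)=I_{1-p_0}(N-K+1,K)$. With the stated probability, then, at least $K$ samples do so and $\|\boldsymbol\beta^*-\hat{\boldsymbol\beta}\|\le\tau$.

On this event, let $\mathbf x+\mathbf v$ be a selected neighbor. Since $b\|\cdot\|\le\|\cdot\|_{\hat{\mathbf W}}\le\bar B\|\cdot\|$, we have $\|\mathbf v\|_{\hat{\mathbf W}}\le\bar w$ and $\|\mathbf v\|\le\bar w/b$. By Cauchy–Schwarz,
$$|f(\mathbf x+\mathbf v)-f(\mathbf x)|\le|\mathbf v'\hat{\boldsymbol\beta}|+(\tau+L)\|\mathbf v\|\le\sqrt p\,\bar w+(\tau+L)\frac{\bar w}{b}.$$
With ties broken by index, the neighbors are determined by the features and $\hat{\boldsymbol\beta}$, which are independent of the noise terms. The noise therefore adds $\eta^2/K+\eta^2$ to the squared bias. Markov's inequality completes the proof. $\square$
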